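# A Short Complexity Proof for Two Mehrotra-Type Predictor-Corrector Algorithms over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the $O(\sqrt r\log\varepsilon^{-1})$ iteration bound for the two Mehrotra-type algorithms of Sayadi Shahraki and Mahdavi-Amiri. The assumptions are theirs: a symmetric cone of rank $r$, Nesterov-Todd scaling, and a strictly feasible starting point in the wide neighborhood $\mathcal N(\tau,\beta)$, with fixed $0<\beta\le 1/3$ and $0<\tau\le 1/4$. The proof bounds the new primal and dual iterates from below by two commuting elements. This gives strict feasibility and membership in the neighborhood together, for both algorithms at once.

**Keywords:** Interior-Point Method, Wide Neighborhood, Mehrotra-Type Algorithm, Symmetric Cone, Euclidean Jordan Algebra

## 1. Introduction

Symmetric cone optimization (SCO) is a common framework for linear, second-order cone and semidefinite optimization. Nesterov and Todd [1] developed primal-dual interior-point methods for these cones. Faybusovich [2] and Schmieta and Alizadeh [3] formulated such methods in terms of Euclidean Jordan algebras.

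Implementations usually combine long steps with Mehrotra's corrector [4]. Ai and Zhang [5] showed that a wide neighborhood is compatible with the short-step iteration bound if the positive and negative parts of the Newton right-hand side receive separate step lengths. Their approach was carried to semidefinite optimization by Li and Terlaky [6], and to infeasible methods for SCO by Liu, Yang and Liu [7]. Mehrotra-type versions were given by Liu, Shang and Liu [8] for monotone complementarity problems, and by Pirhaji, Zangiabadi and Mansouri [9] for semidefinite optimization. Building on [8], Sayadi Shahraki and Mahdavi-Amiri [10] proposed two algorithms for SCO. Their main result (Theorems 14 and 20 of [10]) is the bound $O(\sqrt r\log\varepsilon^{-1})$ for Nesterov-Todd (NT) scaling, a feasible start in $\mathcal N(\tau,\beta)$, $\beta\le1/3$ and $\tau\le1/4$.

The usual analysis expands the Jordan product $x\circ s$ at the new iterate and estimates its positive and negative parts. Since the neighborhood is defined through $Q(x^{1/2})s$, it then needs a spectral comparison between these two elements. It also needs a separate argument that the new iterate is interior.

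We prove the result of [10], under the same assumptions, without these steps. After normalization, it suffices to check
$$x+s\succeq 2e\qquad\text{and}\qquad \|x-s\|\le 2\sqrt\beta$$
at the new iterate (Lemma 2). The first condition reduces to one scalar inequality, and the second follows from the triangle inequality. The only estimate in which Mehrotra's corrector needs special care comes from a single nonnegative inner product. Apart from the NT scaling, we quote only the general facts on Jordan algebras listed in Section 2.

Several ingredients come from earlier work. The form of the step lengths and the estimate of the duality gap follow [5]. Bounding the corrector term from both sides in the cone order is the approach of [10], and we finish it with the device behind the Bhatia-Davis inequality [11]. The commuting pair $e+q$, $e-q$ is familiar as the exact result of a full step along Darvay's direction [12] [13]. To our knowledge, its use as a lower bound for iterates in a wide neighborhood is new.

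## 2. Preliminaries

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $\mathcal K$, inner product $\langle a,b\rangle=\operatorname{Tr}(a\circ b)$ and associated norm $\|\cdot\|$. We write $a\succeq b$ for $a-b\in\mathcal K$, and $a\succ b$ for $a-b\in\operatorname{int}\mathcal K$. Put $L(a)b=a\circ b$ and $Q(a)=2L(a)^2-L(a^2)$.

Every $z\in\mathcal J$ has a spectral decomposition $z=\sum_i\lambda_ic_i$ in a Jordan frame. We set $z^+=\sum_i\max\{\lambda_i,0\}c_i$ and $z^-=z-z^+\preceq0$. For elements with a common frame, products, inverses, square roots and $Q(a)b$ are computed eigenvalue by eigenvalue. In particular, $\|z^2\|\le\|z\|^2$ and $\operatorname{Tr}z\le\sqrt r\,\|z\|$.

We use three standard facts. The first two are in [14, Chapters II and III], and the third is [3, Proposition 21].

- **(F1)** $\langle a\circ b,c\rangle=\langle a,b\circ c\rangle$, and $\mathcal K$ is self-dual.
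- **(F2)** For $u\succ0$, the map $Q(u)$ is self-adjoint, has inverse $Q(u^{-1})$, and maps $\mathcal K$ onto $\mathcal K$.
- **(F3)** Let $x,s,u\succ0$, $\tilde x=Q(u)x$ and $\tilde s=Q(u^{-1})s$. Then $Q(x^{1/2})s$, $Q(s^{1/2})x$ and $Q(\tilde x^{1/2})\tilde s$ have the same eigenvalues.

For symmetric matrices, (F3) holds because all three are similar to $XS$. The next lemma is classical, and we include its proof.

**Lemma 1.** *Let $v\succ0$ and $z\in\mathcal J$.*

1) *$\|v\circ z\|\ge\lambda_{\min}(v)\|z\|$. In particular, $L(v)$ is invertible.*
2) *If $v\circ z\succeq0$, then $z\succeq0$.*

*Proof.* By (F1), $\langle v\circ z,z\rangle=\langle v,z^2\rangle\ge\lambda_{\min}(v)\|z\|^2$, which gives the first part. If $v\circ z\succeq0$, then
$$0\ge\langle v\circ z,z^-\rangle=\langle v,(z^-)^2\rangle\ge\lambda_{\min}(v)\|z^-\|^2,$$
so $z^-=0$. □

## 3. The SCO Problem and the Wide Neighborhood

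Given a linear map $\mathcal A:\mathcal J\to\mathbb R^m$, $b\in\mathbb R^m$ and $c\in\mathcal J$, the primal and dual problems are
$$\min\{\langle c,x\rangle:\mathcal Ax=b,\ x\succeq0\},\qquad \max\{\langle b,y\rangle:\mathcal A^*y+s=c,\ s\succeq0\}.$$
Let $\mathcal F^0$ be the set of feasible triples $(x,y,s)$ with $x,s\succ0$, and put $\mu=\langle x,s\rangle/r$. Throughout,
$$0<\beta\le\frac13,\qquad 0<\tau\le\frac14,\qquad \eta:=\sqrt{\beta\tau/r}.$$
The wide neighborhood is
$$\mathcal N(\tau,\beta)=\left\{(x,y,s)\in\mathcal F^0:\ \big\|(\tau\mu e-Q(x^{1/2})s)^+\big\|\le\beta\tau\mu\right\}.$$
For $x,s\succ0$, define
$$\Phi(x,s):=\big\|(e-Q(x^{1/2})s)^+\big\|.$$
A point of $\mathcal F^0$ lies in $\mathcal N(\tau,\beta)$ exactly when
$$\Phi\big(x/\sqrt{\tau\mu},\ s/\sqrt{\tau\mu}\big)\le\beta.\tag{1}$$

The following lemma is the key to the proof.

**Lemma 2.**

1) *If $x\succeq x'\succ0$ and $s\succeq s'\succ0$, then $\Phi(x,s)\le\Phi(x',s')$.*
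2) *If $x,s\in\mathcal J$ satisfy $x+s\succeq2e$ and $\|x-s\|<2$, then $x,s\succ0$ and $\Phi(x,s)\le\frac14\|x-s\|^2$.*

*Proof.* If $a\preceq b$, then $\|a^+\|^2=\langle a,a^+\rangle\le\langle b^+,a^+\rangle$, and hence $\|a^+\|\le\|b^+\|$. By (F2), $\Phi$ is therefore nonincreasing in its second argument. By (F3), it is symmetric. This proves the first part.

For the second part, put $q=(x-s)/2$. Since $\|q\|<1$,
$$x\succeq e+q\succ0,\qquad s\succeq e-q\succ0.$$
The elements $e+q$ and $e-q$ have a common Jordan frame, so
$$\Phi(x,s)\le\Phi(e+q,e-q)=\|q^2\|\le\|q\|^2.\qquad\square$$

Now let $(x,y,s)\in\mathcal N(\tau,\beta)$. The NT scaling element
$$u=\big[Q(x^{1/2})(Q(x^{1/2})s)^{-1/2}\big]^{-1/2}$$
satisfies $Q(u)x=Q(u^{-1})s$; see [1] [3]. We normalize the scaled point and directions by $\sqrt{\tau\mu}$:
$$v=\frac{Q(u)x}{\sqrt{\tau\mu}}=\frac{Q(u^{-1})s}{\sqrt{\tau\mu}},\qquad dx=\frac{Q(u)\Delta x}{\sqrt{\tau\mu}},\qquad ds=\frac{Q(u^{-1})\Delta s}{\sqrt{\tau\mu}}.\tag{2}$$
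By (F2), (F3) and (1),
$$\|v\|^2=r/\tau,\qquad \|(e-v^2)^+\|\le\beta,\qquad \lambda_{\min}(v)\ge\sqrt{1-\beta}\ge\sqrt{2/3}.\tag{3}$$

Put $\mathcal L=Q(u)\ker\mathcal A$. The equations $\mathcal A\Delta x=0$ and $\mathcal A^*\Delta y+\Delta s=0$ hold for some $\Delta y$ exactly when $dx\in\mathcal L$ and $ds\in\mathcal L^\perp$. The Newton system with right-hand side $f$ is thus
$$dx\in\mathcal L,\qquad ds\in\mathcal L^\perp,\qquad v\circ(dx+ds)=f.\tag{4}$$
It has a unique solution by Lemma 1. Orthogonality gives
$$\langle dx,ds\rangle=0,\qquad\|dx-ds\|=\|dx+ds\|.\tag{5}$$

## 4. The Mehrotra-Type Algorithms

### 4.1. The Two Algorithms

The predictor directions $(dx_\pm,ds_\pm)$ solve (4) with $f=(e-v^2)^\pm$. Let $\theta$ be the largest number in $(0,1]$ such that
$$(v+\theta\,dx_-)\circ(v+\theta\,ds_-)\succeq0.\tag{6}$$
It exists because $v^2\succ0$ and $\mathcal K$ is closed.

The corrector directions $(dx_-^c,ds_-^c)$ and $(dx_+^c,ds_+^c)$ solve (4) with $f=-\theta\,dx_-\circ ds_-$ and $f=-dx_+\circ ds_+$, respectively. These four systems are (6), (7), (9) and (29) of [10], written in the variables (2).

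For step lengths $\alpha=(\alpha_1,\alpha_2,\alpha_3)\in\mathbb R_+^3$, put
$$dx=\alpha_1(dx_-+dx_-^c)+\alpha_2\,dx_++\alpha_3\,dx_+^c,$$
and define $ds$ in the same way. Undoing the scaling (2) gives the new point $(x(\alpha),y(\alpha),s(\alpha))$, which satisfies the linear constraints. Let $\mu(\alpha)=\langle x(\alpha),s(\alpha)\rangle/r$.

In [10], the step lengths must give a "sufficient reduction" of the duality gap. Lemma 13 there quantifies this as a factor $1-\kappa\eta$, with $\kappa=2\alpha_2/25$. We allow any fixed $\kappa\in(0,1/4]$.

**Algorithms 1 and 2.** The input is $\varepsilon>0$ and a point $(x^0,y^0,s^0)\in\mathcal N(\tau,\beta)$, which is the first iterate.

- **Step 1:** Stop if $\langle x,s\rangle\le\varepsilon$.
- **Step 2:** Compute the NT scaling, the predictor directions, $\theta$, and the corrector directions.
- **Step 3:** Choose $\alpha$ such that the new point lies in $\mathcal N(\tau,\beta)$ and $\mu(\alpha)\le(1-\kappa\eta)\mu$. Algorithm 1 requires $\alpha_3=0$ and omits the second corrector. Algorithm 2 leaves $\alpha_3$ free.
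- **Step 4:** Move to the new point and return to Step 1.

### 4.2. Convergence Analysis

We must show that Step 3 can always be carried out. In Lemmas 3–5, the current point lies in $\mathcal N(\tau,\beta)$ and
$$\tfrac25\eta\le\alpha_1\le\tfrac34\eta,\qquad\alpha_2=1,\qquad0\le\alpha_3\le\tfrac45.\tag{7}$$
Note that $\alpha_1<4/5$. Define
$$p=v^{-1}-v,\qquad k_\pm=L(v)^{-1}(dx_\pm\circ ds_\pm).$$
Since $v\circ p^\pm=(e-v^2)^\pm$, we have $dx_\pm+ds_\pm=p^\pm$. Therefore
$$d:=dx+ds=p^++\alpha_1(p^--\theta k_-)-\alpha_3k_+.\tag{8}$$
We also have
$$4\,v\circ k_\pm=(p^\pm)^2-(dx_\pm-ds_\pm)^2.\tag{9}$$
Taking traces and using (5) gives the first relation below, and Lemma 1(2) gives the second:
$$\langle v,k_\pm\rangle=0,\qquad k_\pm\preceq\tfrac14\,v^{-1}\circ(p^\pm)^2.\tag{10}$$

The next two lemmas supply the two hypotheses of Lemma 2(2).

**Lemma 3.** *$2v+d\succeq2e$.*

*Proof.* We have $p^++\alpha_1p^-\succeq p$. By (10) and $\alpha_1\theta,\alpha_3\le4/5$, we also have $\alpha_1\theta k_-+\alpha_3k_+\preceq\frac15v^{-1}\circ p^2$. Hence
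$$2v+d-2e\succeq v+v^{-1}-2e-\tfrac15\,v^{-1}\circ p^2.$$
The right-hand side is a function of $v$ alone. To an eigenvalue $\lambda$ of $v$ corresponds its eigenvalue
$$\frac{(1-\lambda)^2}{\lambda}\left(1-\frac{(1+1/\lambda)^2}{5}\right).$$
This is nonnegative, because $(1+1/\lambda)^2\le(1+\sqrt{3/2})^2<5$ by (3). □

**Lemma 4.** *$\|d\|\le2\sqrt\beta$.*

*Proof.* Lemma 1(1) and (3) give
$$\|p^+\|\le\sqrt{3/2}\,\beta\le\sqrt{\beta/2}.$$
By (9) and (5), $\|v\circ k_+\|\le\frac12\|p^+\|^2\le\beta/4$. In the same way, then, $\|k_+\|\le\frac14\sqrt{\beta/2}$.

The eigenvalue of $p^-$ corresponding to an eigenvalue $\lambda$ of $v$ lies in $[-\lambda,0]$. Thus $\|p^-\|\le\|v\|$, and (10) gives $k_-\preceq v/4$. Condition (6) reads
$$v\circ(v+\theta p^-+\theta^2k_-)\succeq0,$$
so Lemma 1(2) gives $v+\theta^2k_-\succeq-\theta p^-\succeq0$. Since $\mathcal K$ is self-dual and $\langle v,k_-\rangle=0$,
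$$0\le\left\langle\tfrac14v-k_-,\ v+\theta^2k_-\right\rangle=\tfrac14\|v\|^2-\|\theta k_-\|^2.\tag{11}$$

Finally, $\alpha_1\|v\|\le\frac34\sqrt\beta$ by (3) and (7). The triangle inequality in (8) now yields
$$\|d\|\le\left(1+\tfrac45\cdot\tfrac14\right)\sqrt{\beta/2}+\tfrac32\alpha_1\|v\|\le\left(\frac{6}{5\sqrt2}+\frac98\right)\sqrt\beta<2\sqrt\beta.\qquad\square$$

**Lemma 5.** *The new point lies in $\mathcal N(\tau,\beta)$, and*
$$\mu(\alpha)\le\left(1-\tfrac34\alpha_1+\tfrac3{10}\eta\right)\mu\le\mu.$$

*Proof.* Put $\bar x=v+dx$ and $\bar s=v+ds$. By (8), (10) and (3),
$$\langle v,d\rangle=\operatorname{Tr}(e-v^2)^++\alpha_1\operatorname{Tr}(e-v^2)^-\le\beta\sqrt r+\alpha_1(r-r/\tau),$$
where we used $\operatorname{Tr}z^-\le\operatorname{Tr}z$. Hence, by (5),
$$\frac{\mu(\alpha)}{\mu}=\frac{\langle\bar x,\bar s\rangle}{\|v\|^2}=1+\frac\tau r\langle v,d\rangle\le1+\sqrt{\beta\tau}\,\eta-(1-\tau)\alpha_1.$$
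The bounds on $\mu(\alpha)$ follow from $\sqrt{\beta\tau}<3/10$, $\tau\le1/4$ and $\alpha_1\ge\frac25\eta$.

Lemma 3 gives $\bar x+\bar s\succeq2e$. Lemma 4 and (5) give $\|\bar x-\bar s\|=\|d\|\le2\sqrt\beta<2$. By Lemma 2(2),
$$\bar x,\bar s\succ0\qquad\text{and}\qquad\Phi(\bar x,\bar s)\le\beta.$$
So the new point lies in $\mathcal F^0$, and $\gamma:=\sqrt{\mu/\mu(\alpha)}\ge1$. By (F3) and Lemma 2(1),
$$\Phi\left(\frac{x(\alpha)}{\sqrt{\tau\mu(\alpha)}},\frac{s(\alpha)}{\sqrt{\tau\mu(\alpha)}}\right)=\Phi(\gamma\bar x,\gamma\bar s)\le\Phi(\bar x,\bar s)\le\beta.$$
This is condition (1) at the new point. □

We can now prove Theorems 14 and 20 of [10] together.

**Theorem 6.** *Let $0<\beta\le1/3$, $0<\tau\le1/4$ and $0<\kappa\le1/4$. Let $(x^0,y^0,s^0)\in\mathcal N(\tau,\beta)$ and $0<\varepsilon<\langle x^0,s^0\rangle$. Then Step 3 of Algorithms 1 and 2 can be carried out at every iteration. Whichever step lengths satisfying Step 3 are chosen, each algorithm stops after at most*
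$$\left\lceil\frac1\kappa\sqrt{\frac r{\beta\tau}}\ \log\frac{\langle x^0,s^0\rangle}{\varepsilon}\right\rceil$$
*iterations. For fixed $\beta,\tau,\kappa$ and initial gap, this is $O(\sqrt r\log\varepsilon^{-1})$.*

*Proof.* Take $\alpha_1=\frac34\eta$ and $\alpha_2=1$, with $\alpha_3=0$ in Algorithm 1 and any $\alpha_3\in[0,4/5]$ in Algorithm 2. Since $\frac9{16}-\frac3{10}>\frac14\ge\kappa$, Lemma 5 shows that these step lengths satisfy Step 3. After $j$ iterations with any step lengths satisfying Step 3, the gap is at most
$$(1-\kappa\eta)^j\langle x^0,s^0\rangle\le\exp(-j\kappa\eta)\,\langle x^0,s^0\rangle,$$
and the bound follows. □

**Remark 1.** The intermediate lemmas of [10] keep $\alpha_2$ as a parameter. The theorem needs only one admissible step, so we exhibit steps with $\alpha_2=1$. Steps with other values of $\alpha_2$ are covered whenever they pass the test in Step 3. For $\alpha_2=1$, the choice $\alpha_3\le\alpha_1=\frac35\eta$ of [10] satisfies (7), and Lemma 5 gives it the reduction factor $1-\frac3{20}\eta$.

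**Remark 2.** Inequality (11) is Lemma 6 of [10]. The proof there uses Lemma 5(2) of [10], which for $\theta=1$ and $x=s=e$ asserts that $\Delta x_-\circ\Delta s_-\succeq0$. This assertion can fail. Take $\mathcal K=\mathbb R_+^2$, $\tau=1/4$, and $\ker\mathcal A$ spanned by $(1,2)$. Then
$$\Delta x_-=-\tfrac1{20}(9,18),\qquad\Delta s_-=\tfrac1{20}(-6,3),\qquad\theta=1,$$
but $\Delta x_-\circ\Delta s_-=\frac{27}{200}(1,-1)$. The proof of (11) above does not use that assertion.

## 5. Concluding Remarks

The $O(\sqrt r\log\varepsilon^{-1})$ bound for both algorithms of [10], with NT scaling and the full parameter range stated there, follows from a lower bound on the sum of the scaled iterates and a norm bound on their difference. The argument also gives somewhat more. The guaranteed reduction factor improves from $1-\frac2{25}\eta$ to $1-\frac14\eta$. The second corrector may take any step length up to $4/5$, whereas the analysis in [10] restricts it to $O(1/\sqrt r)$. Since the algorithms are unchanged, we refer to [10] for numerical results.

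## References

[1] Nesterov, Y.E. and Todd, M.J. (1998) Primal-Dual Interior-Point Methods for Self-Scaled Cones. *SIAM Journal on Optimization*, **8**, 324-364.

[2] Faybusovich, L. (1997) Euclidean Jordan Algebras and Interior-Point Algorithms. *Positivity*, **1**, 331-357.

[3] Schmieta, S.H. and Alizadeh, F. (2003) Extension of Primal-Dual Interior Point Algorithms to Symmetric Cones. *Mathematical Programming*, **96**, 409-438.

[4] Mehrotra, S. (1992) On the Implementation of a Primal-Dual Interior Point Method. *SIAM Journal on Optimization*, **2**, 575-601.

[5] Ai, W. and Zhang, S. (2005) An $O(\sqrt nL)$ Iteration Primal-Dual Path-Following Method, Based on Wide Neighborhoods and Large Updates, for Monotone LCP. *SIAM Journal on Optimization*, **16**, 400-417.

[6] Li, Y. and Terlaky, T. (2010) A New Class of Large Neighborhood Path-Following Interior Point Algorithms for Semidefinite Optimization with $O(\sqrt n\log(\operatorname{Tr}(X^0S^0)/\epsilon))$ Iteration Complexity. *SIAM Journal on Optimization*, **20**, 2853-2875.

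[7] Liu, H., Yang, X. and Liu, C. (2013) A New Wide Neighborhood Primal-Dual Infeasible-Interior-Point Method for Symmetric Cone Programming. *Journal of Optimization Theory and Applications*, **158**, 796-815.

[8] Liu, C., Shang, Y. and Liu, H. (2016) An $O(\sqrt nL)$ Iteration Mehrotra-Type Predictor-Corrector Algorithm for Monotone Linear Complementarity Problem. *Optimization Letters*, **10**, 619-634.

[9] Pirhaji, M., Zangiabadi, M. and Mansouri, H. (2017) A Mehrotra Predictor-Corrector Interior-Point Algorithm for Semidefinite Optimization. *Turkish Journal of Mathematics*, **41**, 168-185.

[10] Sayadi Shahraki, M. and Mahdavi-Amiri, N. (2026) Mehrotra-Type Predictor-Corrector Algorithms for Symmetric Cone Programming in a Wide Neighborhood of the Central Path. *American Journal of Operations Research*, **16**, 119-139.

[11] Bhatia, R. and Davis, C. (2000) A Better Bound on the Variance. *American Mathematical Monthly*, **107**, 353-357.

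[12] Darvay, Z. (2003) New Interior Point Algorithms in Linear Programming. *Advanced Modeling and Optimization*, **5**, 51-92.

[13] Wang, G.Q. and Bai, Y.Q. (2012) A New Full Nesterov-Todd Step Primal-Dual Path-Following Interior-Point Algorithm for Symmetric Optimization. *Journal of Optimization Theory and Applications*, **154**, 966-985.

[14] Faraut, J. and Korányi, A. (1994) *Analysis on Symmetric Cones*. Oxford University Press.
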